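\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Vmin}{V_{\min}}
\newcommand{\Vmax}{V_{\max}}

\begin{document}

\title{\bf Optimal Sample Reuse with a Deterministic Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample reuse supplies $N$ i.i.d.\ uniform samples for each set of a nested sequence. Chen showed that the number of simulations beyond the first $N$ is dominated by, and tends to, a Poisson variable of mean $\lambda=N\ln(\Vmax/\Vmin)$. We give a method for which this number never exceeds $\max\{N,\lceil\lambda\rceil\}$, while the samples remain exactly i.i.d. Its expected cost is the least possible for every sequence, and its worst-case cost is the least possible for every sufficiently fine sequence. We also determine both optimal costs exactly for a wide class of families that are not nested.
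\end{abstract}

\section{Introduction}

Consider a quantity $q(\boldsymbol V,\boldsymbol\varDelta)$, where $\boldsymbol V$ has a known distribution and the independent vector $\boldsymbol\varDelta$ represents uncertainty. Suppose that $\boldsymbol\varDelta$ is only known to have a radially symmetric, non-increasing density on a ball. By the uniformity principle of Barmish and Lagoa \cite{BL}, bounding the mean of $q$ then reduces to estimating it with $\boldsymbol\varDelta$ uniform on each of many sets $\B_1\supset\cdots\supset\B_m$. With $N$ samples per set, separate estimation takes $Nm$ simulations, that is, evaluations of $q$.

The sample reuse method of Chen, Zhou and Aravena \cite{CZA1} passes samples from each set to the next, and draws $\n_\ell$ new samples for $\B_\ell$ to replace those that fall outside it. Let $\Vmax$ and $\Vmin$ be the volumes of $\B_1$ and $\B_m$, and put
\[
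\lambda=N\ln\frac{\Vmax}{\Vmin}.
\]
The expected cost is less than $N+\lambda$. This was proved for balls in \cite{CZA2} and for arbitrary nested sets in \cite{CAZ}. The strongest result we know is that of Chen \cite[Theorem 3]{Chen}: the sum $\sum_{\ell=2}^m\n_\ell$ is stochastically dominated by a Poisson variable of mean $\lambda$, and converges to it as the sequence is refined. The same Poisson structure underlies nested sampling \cite{Sk} and the algorithm of Huber and Schott \cite{HS}. The radial method of \cite{CZA3} has a cost independent of the dimension, but it samples from different distributions.

For $N=1$, minimizing the expected cost amounts to coupling several distributions so that few distinct values occur. This problem is studied by Makur and Singh \cite{MS} and, using a Poisson construction related to that of Angel and Spinka \cite{AS}, by Phan, Flamich, Khisti and Asoodeh \cite{PFKA}. The last paper gives general bounds and finds the optimum for equally spaced shifted exponential laws. In logarithmic coordinates these are the uniform laws on a nested sequence.

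Chen's theorem leaves two questions open. First, the method it analyzes may still use $Nm$ simulations, so no budget independent of $m$ is certain to suffice. Can this be avoided without disturbing the distribution of the samples? Second, what is the cost when the sets are not nested, for instance when several blocks of uncertainty have their own radii? We prove the following.

(i) For nested sets, the Poisson variable can be replaced by a binomial variable with $n$ trials and the same mean, for any integer $n\ge\max\{N,\lambda\}$. Thus $N+\max\{N,\lceil\lambda\rceil\}$ simulations always suffice. For fine sequences, one simulation fewer does not (Theorem \ref{main}).

(ii) Suppose that the sets share a smallest member and that each contains members of all intermediate volumes. Then the least expected cost and the least worst-case cost are given by explicit formulas, and one method attains both (Theorem \ref{div}).

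(iii) If the sets only share a smallest member, and $\kappa$ bounds the ratios of their volumes, the same upper bounds hold with a factor $\kappa\ln\kappa/(\kappa-1)$. This factor cannot be improved (Theorem \ref{gen}).

Section 2 defines the cost and bounds it from below. Section 3 introduces our main tool, a rule that extracts exact i.i.d.\ samples from a pool whose size may be fixed in advance. Section 4 establishes (i)--(iii), and Section 5 concludes. The proofs are collected in the appendices.

\section{Bounds of Complexity}

Fix an integer $N\ge1$. Let $\F$ be a family of Borel subsets of $\R^d$ of finite positive volume, and let $P_\B$ be the uniform distribution on $\B\in\F$.

A \emph{pool} is a random finite list of points. It \emph{serves} a distribution $P$ if some randomized rule selects $N$ distinct entries of the list that are i.i.d.\ with law $P$. A \emph{reuse scheme} for $\F$ is a pool that serves every $P_\B$, $\B\in\F$. Each entry is simulated once, with its own independent copy of $\boldsymbol V$, so the \emph{cost} is the size of the pool. For each $\B$, the resulting empirical mean has exactly the distribution of an ordinary Monte Carlo estimate with $N$ samples. As in \cite{Chen}, no requirement is placed on the dependence between different sets.

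We assume throughout that $\F$ has a \emph{core}, by which we mean a member $\C$ contained in all members. We write $\Vmin=\vol(\C)$. Every scheme has at least $N$ points in $\C$, and we write its cost as $N+\n$. Define
\begin{equation}\label{env}
g=\operatorname*{ess\,sup}_{\B\in\F}\frac{\I_\B}{\vol(\B)},
\qquad
\Lambda=N\int_{\R^d\setminus\C}g(x)\,dx .
\end{equation}
Here $\I_\B$ is the indicator of $\B$, and $g$ is the least function, up to null sets, that dominates each of the densities almost everywhere. It is the pointwise supremum of countably many of them. We assume $0<\Lambda<\infty$. Since $g=1/\Vmin$ on $\C$, we have $N\int g=N+\Lambda$.

\begin{theorem}\label{low}
Every reuse scheme for $\F$ satisfies
\[
\E[\n]\ge\Lambda,\qquad \Pr\{\n\ge\max\{N,\lceil\Lambda\rceil\}\}>0 .
\]
Moreover, consider any randomized algorithm that evaluates $q$ at adaptively chosen points. Suppose that, for every Borel set $A$ and every $\B\in\F$, its estimate of $P_\B(A)$ on the input $q=\I_A$ is unbiased and has variance at most $P_\B(A)(1-P_\B(A))/N$. Then its expected number of evaluations on the input $q=0$ is at least $N+\Lambda$.
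\end{theorem}

The proof is in Appendix A. The integral $\int g$ is the Shtarkov sum of the family \cite{Sh}, and the bound on $\E[\n]$ is the familiar envelope bound for couplings; compare \cite{MS}. The last assertion shows that weighting or adaptivity cannot lower the bound if the variance of ordinary Monte Carlo is to be matched for every $q$.

\section{Sample Selection}

To reach the bounds of Theorem \ref{low}, we draw $N$ points from the core and a prescribed number of i.i.d.\ points outside it, and select from them afterwards. For nested sets, the logarithm of the volume turns a uniform sample into an exponential variable. The basic task is therefore to extract exponential samples from uniform ones.

Fix $L>0$. We call a random integer $\n\ge0$ \emph{admissible} for $L$ if its generating function $G(w)=\E[w^{\n}]$ is finite for all $w>0$ and
\begin{equation}\label{adm}
G^{(j+1)}(w)\ge (N-j)\,L\,G^{(j)}(w)\qquad\text{for } 0\le j<N,\quad 0<w\le1 .
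\end{equation}
Let $(T_i,U_i)$, $i=1,\dots,\n$, be i.i.d.\ uniform points of $[0,L]\times[0,1]$, drawn independently of $\n$. We call them \emph{candidates}.

The \emph{selection rule started at} $s\in[0,L)$ scans the candidates with $T_i\ge s$ in increasing order of $T_i$. Let $j(t)$ be the number accepted in $[s,t)$. Candidate $i$ is accepted if $U_i<a(T_i)$, where
\begin{equation}\label{rule}
a(t)=(N-j(t))\,L\,\frac{G^{(j(t))}(w(t))}{G^{(j(t)+1)}(w(t))},
\qquad
w(t)=1-\frac1L\int_s^t a(u)\,du ,
\end{equation}
and $a(t)=0$ once $j(t)=N$.

For Poisson $\n$ of mean $NL$ we get $a=1-j/N$, which is thinning in the manner of Lewis and Shedler \cite{LS} and Ogata \cite{Og}. For other laws, what has been accepted carries information about how many candidates remain. The variable $w(t)$ is the fraction of the rectangle not yet swept by the acceptance region, and (\ref{rule}) uses it to compensate exactly for this information.

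\begin{theorem}\label{sel}
Let $P_0$ be a probability measure and $\nu$ a measure of total mass $L\in(0,\infty)$ on $\R^d$. Let $\n$ be admissible for $L$. Form a pool from $N$ samples of $P_0$ and $\n$ samples of $\nu/L$, all drawn independently. This pool serves every distribution $P=\mu+(1-\mu(\R^d))P_0$ for which the measure $\mu$ satisfies
\begin{equation}\label{hit}
\mu(A)\le 1-e^{-\nu(A)}\qquad\text{for all Borel sets }A .
\end{equation}
The following variables are admissible for $L$:

(a) a Poisson variable of mean $NL$;

(b) a binomial variable with parameters $N$ and $L$, if $L\le1$;

(c) any finite sum of independent Bernoulli variables whose mean is at least $\max\{N,NL\}$, in particular any constant integer $n\ge\max\{N,NL\}$.
\end{theorem}

The proof is in Appendix B. Condition (\ref{hit}) is Artstein's selection inequality \cite{Ar} for a Poisson process, and it is akin to Border's condition for auctions \cite{Bo}. Case (a) can be obtained from that criterion by superposing $N$ independent processes. The new point is that the same distributions are served by a pool of fixed size, with no safety margin beyond rounding when $L\ge1$.

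\section{Deterministic Complexity}

We begin with the setting of \cite{Chen}. Let $\B_1\supset\cdots\supset\B_m$, $m\ge2$, have volumes $\Vmax=v_1>\cdots>v_m=\Vmin$. Strictness loses nothing, since nested sets of equal volume can share their samples. Put
\[
p_\ell=1-\frac{v_\ell}{v_{\ell-1}}\quad(2\le\ell\le m),\qquad h=\max_{2\le\ell\le m}\ln\frac{v_{\ell-1}}{v_\ell}.
\]
For this family, $\Lambda=N\sum_{\ell=2}^m p_\ell$. Our main result is the following.

\begin{theorem}\label{main}
For every integer $n\ge\max\{N,\lambda\}$ there is a reuse scheme for $\B_1,\dots,\B_m$, of cost $N+\sum_{\ell=2}^m\n_\ell$, with the following properties.

(a) Each $\n_\ell$ is binomial with parameters $N$ and $p_\ell$. The expected cost is the minimum over all reuse schemes.

(b) There is a binomial variable $\boldsymbol Z$ with parameters $n$ and $\lambda/n$ such that
\[
\sum_{\ell=2}^m\n_\ell\le\boldsymbol Z\le n,
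\qquad
\Pr\Big\{\sum_{\ell=2}^m\n_\ell\ne\boldsymbol Z\Big\}\le\frac{\lambda h}{2}.
\]
In particular, $N+\max\{N,\lceil\lambda\rceil\}$ simulations always suffice. If $\lambda h/2<\lambda+1-\lceil\lambda\rceil$, no reuse scheme has a smaller almost sure bound on its cost.
\end{theorem}

The scheme and the proof are given in Appendix C. In \cite{Chen} the variables $\n_\ell$ have the same binomial laws as here, but they are independent. Their sum can reach $N(m-1)$, and its limiting variance is $\lambda$. Theorem \ref{main} makes them dependent in such a way that the sum is bounded. For $\lambda\ge N$ and $n=\lceil\lambda\rceil$, the limiting variance as $h\to0$ is
\[
\frac{\lambda}{n}\,(n-\lambda)<1 .
\]
The Poisson law of \cite{Chen} is the limit of the law of $\boldsymbol Z$ at the opposite extreme $n\to\infty$.

We now drop the assumption that the sets are nested. Call $\F$ \emph{divisible} if, for every $\B\in\F$ and every $v\in[\Vmin,\vol(\B)]$, some member of $\F$ of volume $v$ is contained in $\B$.

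\begin{theorem}\label{div}
Let $\F$ be divisible. Then the least expected cost of a reuse scheme is $N+\Lambda$, and the least worst-case cost is $N+\max\{N,\lceil\Lambda\rceil\}$. More precisely:

(a) There is a scheme for which $\n$ is exactly Poisson with mean $\Lambda$.

(b) There is a scheme with $\E[\n]=\Lambda$ and $\n\le\max\{N,\lceil\Lambda\rceil\}$. If $\Lambda\ge N$, it has $\n\in\{\lfloor\Lambda\rfloor,\lceil\Lambda\rceil\}$, and it minimizes $\E[\varphi(\n)]$ over all reuse schemes for every non-decreasing convex function $\varphi$.

(c) Both pools also serve every mixture of the distributions $P_\B$, $\B\in\F$.
\end{theorem}

The proof is in Appendix D. Each pool consists of $N$ uniform points of the core and $\n$ i.i.d.\ points outside it with density proportional to $g$. We give three examples.

\emph{Balls.} For all balls $\{\|x\|\le\rho\}$ with $r_0\le\rho\le r$, we have $\Lambda=\lambda=NL$ with $L=d\ln(r/r_0)$. The extra points $X_i$ have $\ln\|X_i\|$ uniformly distributed. To serve the radius $\rho$, set $T_i=d\ln(\rho/\|X_i\|)\bmod L$ and run rule (\ref{rule}) from $0$. Keep the accepted points of norm at most $\rho$, complete the sample with points of the core, and shuffle. By (c), the same pool serves every radially symmetric non-increasing density on $\{\|x\|\le r\}$ that is constant on the core.

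\emph{Several blocks.} Let $\F$ consist of the products of $b$ balls, where the $i$-th ball has dimension $d_i$ and any radius in $[r_i/\kappa_i,r_i]$. The envelope $g$ factorizes, so
\[
N+\Lambda=N\prod_{i=1}^b(1+d_i\ln\kappa_i).
\]
When $\Lambda\ge N$, the ceiling of this number is exactly the budget needed to cover all combinations of radii.

\emph{Unknown shape.} Let $\F$ consist of all convex bodies between two convex bodies $\C\subset\mathscr D$. The sets $(1-t)\C+t\B$, $0\le t\le1$, show that $\F$ is divisible. The smallest member containing $x$ is the convex hull of $\C$ and $x$, and
\[
\Lambda=N\int_{\mathscr D\setminus\C}\frac{dx}{\vol(\operatorname{conv}(\C\cup\{x\}))}.
\]

Without divisibility the bounds of Theorem \ref{low} need not be attainable. The last theorem identifies the largest possible loss in the mean.

\begin{theorem}\label{gen}
Let $\kappa>1$ and $c=\kappa\ln\kappa/(\kappa-1)$. Suppose that every member of $\F$ has volume at most $\kappa\Vmin$. Then there is a reuse scheme with $\E[\n]=c\Lambda$ and $\n\le\max\{N,\lceil c\Lambda\rceil\}$. Conversely, for all $N$, $\kappa$ and $\epsilon>0$, there is a finite family of this kind for which every reuse scheme has $\E[\n]\ge(1-\epsilon)c\Lambda$.
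\end{theorem}

The proof is in Appendix E.

\section{Conclusion}

The Poisson distribution of the cost is a feature of one particular reuse method. Its mean cannot be lowered, but its fluctuations can be confined to a fixed budget while every set still receives exact i.i.d.\ samples. The optimal budget has been found for fine nested sequences and for all divisible families with a core. For coarse nested sequences our scheme has the optimal mean, but the exact optimal budget is not determined here.

\appendix

\section{Proof of Theorem \ref{low}}

Let $M(A)$ be the expected number of simulated points in $A$. We claim that, in both settings of the theorem,
\begin{equation}\label{M}
M(A)\ge NP_\B(A)\qquad\text{for all Borel sets $A$ and all }\B\in\F .
\end{equation}
For a reuse scheme this is clear, because the right side is the expected number of samples for $\B$ that lie in $A$.

For an adaptive algorithm, $M$ refers to the run on $q=0$. In that run the estimate is $0$ almost surely, since it has mean and variance $0$. Let $H$ be the event that this run evaluates a point of $A$, and suppose $p=P_\B(A)>0$. Run the algorithm on $\I_A$ with the same internal randomness, and call its estimate $Y$. Outside $H$ the two runs agree, so $Y=0$ there. By the Cauchy--Schwarz inequality,
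\[
p^2=(\E[Y\I_H])^2\le\Pr(H)\Big(p^2+\frac{p(1-p)}N\Big).
\]
Hence $M(A)\ge\Pr(H)\ge Np/(1+(N-1)p)$. Split $A$ into $r$ parts of equal $P_\B$-measure and apply this to each part. We obtain $M(A)\ge Np/(1+(N-1)p/r)$, and $r\to\infty$ gives (\ref{M}).

Write $g=\sup_i g_i$, where each $g_i$ is the density of some $P_\B$. Partition $\R^d$ according to which of $g_1,\dots,g_r$ is largest, and apply (\ref{M}) to each part. This gives $M(\R^d)\ge N\int\max_{i\le r}g_i$. By monotone convergence, $M(\R^d)\ge N+\Lambda$.

For a reuse scheme, $\n$ is an integer with mean at least $\Lambda$, so $\Pr\{\n\ge\lceil\Lambda\rceil\}>0$. Since $\Lambda>0$, some member $\B$ has volume greater than $\Vmin$. With positive probability all $N$ samples for $\B$ lie outside $\C$. The pool almost surely has $N$ points in $\C$ as well. Thus $\Pr\{\n\ge N\}>0$. \qed

\section{Proof of Theorem \ref{sel}}

We use three lemmas. Write $(x)_k=x(x-1)\cdots(x-k+1)$.

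\begin{lemma}\label{exp}
Let $\n$ be admissible for $L$, and let $E_1,\dots,E_N$ be independent exponential variables of mean $1$. The selection rule started at $s$ is well defined. The set of times it accepts has the same law as $\{s+E_i: s+E_i<L\}$.
\end{lemma}

\begin{proof}
We have $G>0$ on $(0,1]$. By (\ref{adm}) and induction, $G^{(j)}>0$ on $(0,1]$ for all $j\le N$. Between acceptances, (\ref{rule}) is therefore a differential equation for $w$ with a smooth right side. By (\ref{adm}) we have $0\le a\le1$, so $w(t)\ge1-(t-s)/L>0$ for $t<L$. The solution thus exists and is unique on $[s,L)$, and we define $w(L)$ by continuity. On an interval where $j(t)=j\le N$, equation (\ref{rule}) gives
\begin{equation}\label{ode}
\frac{d}{dt}\ln G^{(j)}(w(t))=-(N-j).
\end{equation}

Fix $0\le k\le N$ and $s=t_0<t_1<\cdots<t_k<t_{k+1}=L$. Let $a$ and $w$ be the deterministic functions obtained when the accepted times are $t_1,\dots,t_k$, and put $w_i=w(t_i)$. The region
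\[
R=\{(t,u): s\le t<L,\ 0\le u<a(t)\}
\]
occupies the fraction $1-w_{k+1}$ of the rectangle. Consider $k$ specified candidates with times $t_1,\dots,t_k$. They are exactly the accepted ones if and only if they lie in $R$ and no other candidate does. This follows by induction along the scan, because $a(t)$ depends only on acceptances before $t$.

Given $\n$, there are $(\n)_k$ ways to specify these candidates. On the event of exactly $k$ acceptances, the ordered accepted times therefore have density
\begin{align*}
\E\big[(\n)_k\,w_{k+1}^{\,\n-k}\big]\prod_{i=1}^k\frac{a(t_i)}L
&=G^{(k)}(w_{k+1})\prod_{i=1}^k(N-i+1)\frac{G^{(i-1)}(w_i)}{G^{(i)}(w_i)}\\
&=(N)_k\prod_{j=0}^k\frac{G^{(j)}(w_{j+1})}{G^{(j)}(w_j)},
\end{align*}
where we used $G(w_0)=G(1)=1$. For $k=0$ this is the probability of no acceptance. By (\ref{ode}), the last expression equals
\[
(N)_k\prod_{j=0}^ke^{-(N-j)(t_{j+1}-t_j)}
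=(N)_k\,e^{-(N-k)(L-s)}\prod_{i=1}^ke^{-(t_i-s)} .
\]
This is the corresponding density for $\{s+E_i:s+E_i<L\}$.
\end{proof}

\begin{lemma}\label{laws}
The variables in (a), (b) and (c) of Theorem \ref{sel} are admissible for $L$.
\end{lemma}

\begin{proof}
Let $0\le j<N$ and $0<w\le1$. The ratio $G^{(j+1)}(w)/G^{(j)}(w)$ equals $NL$ in case (a) and $(N-j)L/(1-L+Lw)$ in case (b). Both are at least $(N-j)L$.

In case (c), $G$ is a polynomial of degree at least $N$ whose roots are real and non-positive. By Rolle's theorem, the roots $-\beta_i$ of $G^{(j)}$ are also real and non-positive. The ratio equals $\sum_i1/(w+\beta_i)$, so it is smallest at $w=1$. The functions $(x)_j$ and $x-j$ are both non-decreasing on the non-negative integers. Chebyshev's association inequality gives
\[
\frac{G^{(j+1)}(1)}{G^{(j)}(1)}=\frac{\E[(\n)_j(\n-j)]}{\E[(\n)_j]}\ge\E[\n]-j\ge\Big(1-\frac jN\Big)\E[\n]\ge(N-j)L .
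\]
The last two steps use $\E[\n]\ge N$ and $\E[\n]\ge NL$.
\end{proof}

The next lemma relies on a theorem of Strassen \cite{St}; see also \cite[Theorem 4.A.5]{SS}. It states that if integrable real variables $\xi$ and $\eta$ satisfy $\E(\xi-y)_+\le\E(\eta-y)_+$ for all real $y$, then they can be coupled so that $\E[\eta\mid\xi]\ge\xi$.

\begin{lemma}\label{marks}
If (\ref{hit}) holds, there is a random triple $(X,T,I)$ such that $X$ has law $\nu/L$, $T$ is uniform on $[0,L]$, $I\in\{0,1\}$, and
\[
\mu(A)=L\,\E\big[e^{-T}I\,\I_A(X)\big]\qquad\text{for all Borel sets }A .
\]
\end{lemma}

\begin{proof}
By (\ref{hit}) we have $\mu\le\nu$. Let $\gamma=d\mu/d\nu$. For real $y$, put $A=\{\gamma>y\}$. If $X$ and $T$ have the stated laws, then
\[
L\,\E(\gamma(X)-y)_+=\mu(A)-y\nu(A)\le\int_0^{\nu(A)}(e^{-t}-y)\,dt\le L\,\E(e^{-T}-y)_+ .
\]
Apply Strassen's theorem to $\gamma(X)$ and $e^{-T}$. Draw $X$, and then draw $T$ from its conditional law given $\gamma(X)$ in the resulting coupling. Then $\E[e^{-T}\mid X]\ge\gamma(X)$. Given $(X,T)$, let $I=1$ with probability $\gamma(X)/\E[e^{-T}\mid X]$. It follows that $L\,\E[e^{-T}I\,\I_A(X)]=\int_A\gamma\,d\nu=\mu(A)$ for every Borel set $A$.
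\end{proof}

We now prove the theorem. Let $X_1,\dots,X_{\n}$ be the points of the pool drawn from $\nu/L$. Independently for each $i$, draw $(T_i,I_i)$ from the conditional law of $(T,I)$ given $X=X_i$ in Lemma \ref{marks}, and draw an independent uniform $U_i\in[0,1]$. Run the selection rule from $0$, and keep the accepted points with $I_i=1$.

Let $Q_t$ be the conditional law of $(X,I)$ given $T=t$. Acceptance depends only on $\n$ and the pairs $(T_i,U_i)$. Given these, the pairs $(X_i,I_i)$ are independent with laws $Q_{T_i}$. By Lemma \ref{exp}, the multiset of kept points has the same law as the output of $N$ independent trials of the following kind. Draw an exponential variable $E$ of mean $1$. If $E<L$, draw $(X,I)$ from $Q_E$ and output $X$ when $I=1$. In all other cases output nothing.

One trial outputs a point of $A$ with probability
\[
\int_0^Le^{-t}Q_t(A\times\{1\})\,dt=\mu(A).
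\]
If a trial without output is given an independent sample of $P_0$, its result has law $P$. We therefore complete the kept points to a total of $N$ using the $P_0$-samples of the pool, and put them in uniformly random order. The resulting sequence is i.i.d.\ with law $P$. Together with Lemma \ref{laws}, this proves the theorem. \qed

\section{Proof of Theorem \ref{main}}

Put $L=\ln(\Vmax/\Vmin)=\lambda/N$, and draw exactly $n$ candidates. The constant $n$ is admissible by Lemma \ref{laws}. Since $G(w)=w^n$, rule (\ref{rule}) reads, for $j<N$,
\begin{equation}\label{fix}
a=L\,f(j)\,w,\qquad \frac{d}{dt}\ln w=-f(j),\qquad f(j)=\frac{N-j}{n-j}=1-\frac{n-N}{n-j}.
\end{equation}
On $\{0,\dots,N-1\}$ the function $f$ is positive, non-increasing and concave, and $Lf(j)\le\lambda/n\le1$.

We shall run the rule from several starting points on the same candidates. The following comparison lets all the runs share their simulations.

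\begin{lemma}\label{mono}
Let $0\le\tilde s\le s<L$. Almost surely, for every $t\in[s,L]$, the rule started at $\tilde s$ accepts no more candidates in $[s,t)$ than the rule started at $s$.
\end{lemma}

\begin{proof}
Mark the quantities of the rule started at $\tilde s$ with a tilde. Let it accept $j_0$ candidates before $s$ and $k(t)$ candidates in $[s,t)$. We must show that $k(t)\le j(t)$.

The times of the candidates are almost surely distinct. If the claim fails, consider the candidate at which it first fails, and let $t$ be its time. This candidate is accepted by the rule started at $\tilde s$ and rejected by the other. Hence $\tilde a(t)>a(t)$, and for some integer $k$,
\[
k(t)=j(t)=k,\qquad j_0+k<N,\qquad k(u)\le j(u)\le k\quad\text{for }s\le u\le t .
\]
Put $\delta=f(k)-f(j_0+k)\ge0$. For $s\le u\le t$, monotonicity and then concavity of $f$ give
\[
f(j(u))-f(j_0+k(u))\le f(j(u))-f(j_0+j(u))\le\delta .
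\]
By (\ref{fix}), the left side is the derivative of $\ln(\tilde w/w)$ between acceptances. Since $\tilde w(s)\le1=w(s)$ and $L\le1/f(k)$, we get $\tilde w(t)/w(t)\le e^{L\delta}\le e^{\delta/f(k)}$. Consequently,
\[
\frac{\tilde a(t)}{a(t)}=\frac{f(j_0+k)}{f(k)}\,\frac{\tilde w(t)}{w(t)}\le\Big(1-\frac{\delta}{f(k)}\Big)e^{\delta/f(k)}\le1 ,
\]
which is a contradiction.
\end{proof}

We can now describe the scheme. Put $s_\ell=\ln(v_1/v_\ell)$, so that $0=s_1<\cdots<s_m=L$. Define the layers $\mathscr L_r=\B_r\setminus\B_{r+1}$ for $r<m$, and $\mathscr L_m=\B_m$. For $1\le\ell\le r<m$, let $D_{\ell,r}$ be the number of candidates in $[s_r,s_{r+1})$ accepted by the rule started at $s_\ell$. For $1\le\ell\le m$, put $D_{\ell,m}=N-\sum_{r=\ell}^{m-1}D_{\ell,r}$. In particular, $D_{m,m}=N$.

For each layer take a sequence of i.i.d.\ uniform points, independent of the other sequences and of the candidates. The pool consists of the first $D_{r,r}$ points of layer $r$, for $r=1,\dots,m$. Its size is $N+\sum_{\ell=2}^m\n_\ell$, where $\n_\ell=D_{\ell-1,\ell-1}$. The sample for $\B_\ell$ consists of the first $D_{\ell,r}$ points of layer $r$, for $r=\ell,\dots,m$, in uniformly random order. These points belong to the pool, because $D_{\ell,r}\le D_{r,r}$. This is Lemma \ref{mono} for $r<m$, and it is obvious for $r=m$.

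By Lemma \ref{exp}, the vector $(D_{\ell,\ell},\dots,D_{\ell,m})$ is multinomial with $N$ trials. Its cell probabilities are
\[
e^{-(s_r-s_\ell)}-e^{-(s_{r+1}-s_\ell)}=\frac{v_r-v_{r+1}}{v_\ell}\quad(r<m),
\qquad e^{-(L-s_\ell)}=\frac{v_m}{v_\ell}\quad(r=m).
\]
These are the probabilities of the layers under $P_{\B_\ell}$. Given the counts, the points are independent and uniform in their layers. The sample for $\B_\ell$ is therefore i.i.d.\ uniform on $\B_\ell$.

The first cell shows that $\n_\ell$ is binomial with parameters $N$ and $p_\ell$. The expected cost is thus $N+N\sum p_\ell=N+\Lambda$, which is minimal by Theorem \ref{low}. This proves (a).

Let $\boldsymbol Z$ be the number of candidates with $U_i<\lambda/n$. It is binomial with parameters $n$ and $\lambda/n$. By (\ref{fix}), every run has $a\le\lambda/n$, so every accepted candidate is counted by $\boldsymbol Z$. The variables $\n_2,\dots,\n_m$ count candidates in disjoint time intervals. Hence $\sum\n_\ell\le\boldsymbol Z$. Put $h_\ell=s_\ell-s_{\ell-1}$, so that $p_\ell=1-e^{-h_\ell}$. Then
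\[
\Pr\Big\{\sum_{\ell=2}^m\n_\ell\ne\boldsymbol Z\Big\}\le\E\Big[\boldsymbol Z-\sum_{\ell=2}^m\n_\ell\Big]=\lambda-\Lambda
=N\sum_{\ell=2}^m(h_\ell-1+e^{-h_\ell})\le\frac N2\sum_{\ell=2}^m h_\ell^2\le\frac{\lambda h}2 .
\]
This proves (b). Finally, if $\lambda h/2<\lambda+1-\lceil\lambda\rceil$, the same display gives $\lceil\lambda\rceil-1<\Lambda\le\lambda$. So $\lceil\Lambda\rceil=\lceil\lambda\rceil$, and the last assertion follows from Theorem \ref{low}. \qed

\section{Proof of Theorem \ref{div}}

Let $P_0=P_\C$. Let $\nu$ have density $g$ outside $\C$ and $0$ on $\C$, so that its mass is $L=\Lambda/N$. For $\B\in\F$, let $\mu_\B$ be the restriction of $P_\B$ to $\B\setminus\C$. Then $P_\B=\mu_\B+(1-\mu_\B(\R^d))P_0$.

\begin{lemma}\label{layer}
If $\F$ is divisible, every $\mu_\B$ satisfies (\ref{hit}).
\end{lemma}

\begin{proof}
It suffices to consider $A\subset\B\setminus\C$. Put $v=\vol(\B)$ and $\alpha=\vol(A)\le v-\Vmin$. For $0<y\le1/v$, we have $g\ge y$ almost everywhere on $A$. For $1/v\le y\le1/(v-\alpha)$, the set $\B$ contains a member of volume $1/y$. On that member $g\ge y$ almost everywhere, and it meets $A$ in volume at least $\alpha-v+1/y$. Therefore
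\[
\nu(A)=\int_0^\infty\vol(A\cap\{g\ge y\})\,dy
\ge\frac\alpha v+\int_{1/v}^{1/(v-\alpha)}\Big(\alpha-v+\frac1y\Big)dy=\ln\frac v{v-\alpha}.
\]
This is equivalent to $\mu_\B(A)=\alpha/v\le1-e^{-\nu(A)}$.
\end{proof}

Condition (\ref{hit}) is preserved under mixtures of $\mu$. By Lemma \ref{layer} and Theorem \ref{sel}, any admissible $\n$ thus gives a pool serving all the $P_\B$ and all their mixtures. This proves (c), and the Poisson choice proves (a).

For (b), if $\Lambda<N$, take $\n$ binomial with parameters $N$ and $L$. If $\Lambda\ge N$, take $\n$ to be $\lfloor\Lambda\rfloor$ plus a Bernoulli variable of mean $\Lambda-\lfloor\Lambda\rfloor$. These choices are admissible by Lemma \ref{laws}, and they attain both bounds of Theorem \ref{low}.

Finally, let $\Lambda\ge N$, and let $N+\n'$ be the cost of any other scheme. Let $\psi$ be the affine function that agrees with $\varphi$ at $\lfloor\Lambda\rfloor$ and $\lfloor\Lambda\rfloor+1$. It is non-decreasing, and $\psi\le\varphi$ on the integers. Since $\E[\n']\ge\Lambda$, we have $\E[\varphi(\n')]\ge\E[\psi(\n')]\ge\psi(\Lambda)=\E[\varphi(\n)]$. \qed

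\section{Proof of Theorem \ref{gen}}

Keep the definitions of $P_0$, $\nu$ and $\mu_\B$ from Appendix D. For any Borel set $A$, the number $x=\mu_\B(A)$ satisfies $x\le1-1/\kappa$ and $x\le\nu(A)$. On $[0,1-1/\kappa]$ the convex function $-\ln(1-x)$ lies below its chord, which is $cx$. Hence $\mu_\B(A)\le1-e^{-c\nu(A)}$. Apply Theorem \ref{sel} to $c\nu$, choosing $\n$ as in Appendix D with $c\Lambda$ in place of $\Lambda$. This proves the first assertion.

For the converse, fix integers $R\ge2$ and $k\ge1$. Take a core $\C$ of volume $1$ and, outside it, $Rk$ disjoint cells of volume $(\kappa-1)/k$ each. Let $\F$ consist of $\C$ and all unions of $\C$ with exactly $k$ cells. These unions have volume $\kappa$, so $g=1/\kappa$ on the cells and $c\Lambda=NR\ln\kappa$.

Consider any reuse scheme, and let $J\le\n$ be the number of cells that contain a point of the pool. If the pool misses all $k$ cells of a member, then all $N$ samples for that member lie in $\C$. The latter event has probability $\kappa^{-N}$. Averaging over the members other than $\C$ gives
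\[
\E[\chi(J)]\le\kappa^{-N},\qquad\text{where}\quad\chi(j)=\binom{Rk-j}{k}\Big/\binom{Rk}{k}.
\]
The differences $\chi(j)-\chi(j+1)=\binom{Rk-j-1}{k-1}/\binom{Rk}{k}$ are non-negative and non-increasing. So the linear interpolation of $\chi$ on $[0,Rk]$ is non-increasing and convex.

Let $j_*=\lfloor N(R-1)\ln\kappa\rfloor$. As $k\to\infty$,
\[
\chi(j_*)=\prod_{i=0}^{j_*-1}\Big(1-\frac k{Rk-i}\Big)\longrightarrow\Big(1-\frac1R\Big)^{j_*}>\kappa^{-N},
\]
where the inequality follows from $-\ln(1-1/R)<1/(R-1)$. Choose $k$ so large that $\chi(j_*)>\kappa^{-N}$. If $\E[J]\le j_*$, Jensen's inequality would give $\E[\chi(J)]\ge\chi(j_*)>\kappa^{-N}$, which is impossible. Therefore
\[
\E[\n]\ge\E[J]>j_*\ge\Big(1-\frac1R\Big)c\Lambda-1 .
\]
Since $c\Lambda=NR\ln\kappa$, the right side exceeds $(1-\epsilon)c\Lambda$ when $R$ is large. \qed

\end{document}
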